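# Matching Pursuit Selects Every Point of a Random Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noiseless data from a $d$-dimensional subspace, $\ell_1$-minimization and orthogonal matching pursuit represent a point by at most $d$ others. Plain matching pursuit (MP) does not terminate, and Tschannen and Bölcskei proposed stopping it at a target sparsity level. We ask which sparsity levels it ever reaches. For $n$ uniformly random unit vectors with $d^{C\log d}\le n\le e^{d/C}$, it reaches all of them: with high probability, MP selects every point within polynomially many iterations. For $n$ polynomial in $d$, we prove the same for damped MP and show that undamped MP selects order $n^{1-\varepsilon}$ points. Consequently, the graph built by sparse subspace clustering with MP becomes exactly a disjoint union of complete graphs, even if the subspaces intersect in a constant fraction of their dimensions. At affinity $\alpha$, not too small, the first false connection occurs after $n^{\Theta(1/\alpha^2)}$ iterations. The proof shows that the sequence of selected points remains nearly incompressible for a time exponential in $d$.

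## I. Introduction

Subspace clustering asks for the partition of a data set into groups that lie in unknown low-dimensional subspaces. A successful family of algorithms writes each point as a combination of the others and clusters the graph of nonzero coefficients. Sparse subspace clustering (SSC) finds the coefficients by $\ell_1$-minimization [2], [3], and SSC-OMP finds them by orthogonal matching pursuit [4], [5].

Most guarantees for these methods exclude *false connections*, that is, edges between different subspaces. For generic noiseless data without false connections, both methods give each point at most $d$ nonzero coefficients, and a cluster can fall apart into several components [6]. Exact clustering has been obtained by post-processing [7] or by other rules for choosing neighbors [8], [9].

Tschannen and Bölcskei [1] introduced SSC-MP, which uses plain matching pursuit [10]. Since MP may select a point repeatedly, they stop it after $s_{\max}$ iterations or at sparsity $p_{\max}$, whichever comes first. They observe that MP can select more than $d$ points, and they state without proof that the sparsity target is reached if $s_{\max}$ is large enough. Their guarantee, however, requires $p_{\max}\le d/10$. Later analyses of greedy neighbor selection give conditions for a selected point to be correct [11], or count correct neighbors up to $d$ [12]. This leaves a basic question: *if MP is allowed to run, how many different points does it select?*

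Little is known about MP over long times. Davis, Mallat, and Avellaneda [13] argued that its normalized residual is chaotic, using experiments, a stochastic model, and the analysis of a particular low-dimensional dictionary. The same recursion describes the error of Motzkin's greedy Kaczmarz method. Its analysis for Gaussian matrices in [14] relies on the rows not yet selected, which are exactly what runs out in our problem. We know of no earlier lower bound of order larger than $d$ on the number of selected points in a random model.

*Contributions.* We prove that MP selects all $n$ points (Theorem 1). For undamped MP this requires $n$ at least quasi-polynomial in $d$. For polynomial $n$ we obtain the full statement under slight damping, and order $n^{1-\varepsilon}$ points without it (Theorem 2). We then identify a range of $s_{\max}$ in which SSC-MP makes every true connection and no false one. The upper end of this range is optimal up to a constant in the exponent (Theorem 3).

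The proof borrows two ideas from hyperbolic dynamics. One is that volume expansion forces entropy. The other is the growth lemma, which weighs expansion against cutting by discontinuities [15]. We also use the column-distance argument of smoothed analysis [16]. The main difficulty is that each MP step is a singular map, chosen adaptively from a dictionary that is reused many times.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\lambda=(\log n)/d$. Norms are Euclidean unless marked otherwise. The orthogonal projections onto a subspace $V$ and its complement are $Q_V$ and $Q_V^\perp$. For a linear map $M$, the $j$th **smallest** singular value of its restriction to $V$ is $\sigma_j(M|V)$, and $\det(M|V)$ is the product of these singular values. The letters $C,c$ denote positive numerical constants that may change between occurrences.

## II. Subspace clustering via matching pursuit

### A. The algorithm

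Given unit vectors $a_1,\dots,a_n$, called *atoms*, and a signal $x$, set $q_0=x$ and $b=0\in\mathbb R^n$. For $s=1,2,\dots$, compute

$$
w_s=\arg\max_j|\langle a_j,q_{s-1}\rangle|,\qquad q_s=q_{s-1}-\nu\langle a_{w_s},q_{s-1}\rangle a_{w_s},
$$

and add $\nu\langle a_{w_s},q_{s-1}\rangle$ to $b_{w_s}$. Ties go to the smallest index. MP is the case $\nu=1$. The damped version $\nu<1$ is known as $L_2$-boosting with shrinkage [17].

SSC-MP applies MP to each of the $N$ data points, with the other points as atoms. Its graph $G$ joins two points if either has a nonzero coefficient in the representation of the other. We take $p_{\max}=N$, so that only $s_{\max}$ limits the run.

### B. Stopping behavior

MP can become trapped. In the plane, the residual is orthogonal to the last selected atom, so the next atom is the one most nearly orthogonal to it. Hence $|\langle a_{w_s},a_{w_{s+1}}\rangle|$ is nonincreasing. For generic atoms the run ends up alternating between two of them, however large $n$ is.

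In high dimension we exclude traps by a volume argument. All signals with the same first $T$ selections undergo the same linear map, which shrinks each of them by roughly $n^{-T/d}$ or more. If this map shrinks volumes much less, then few signals can share those selections, and repetitive sequences of selections are unlikely.

For $\nu<1$ the determinant is $(1-\nu)^T$. For $\nu=1$ it vanishes. Restricting to the hyperplanes $a_{w_s}^\perp$ does not help: each step then multiplies volumes by $|\langle a_{w_s},a_{w_{s+1}}\rangle|$, and inner products below $1/n$ are plentiful. We will instead follow a subspace of dimension $0.95d$.

## III. Main results

In the first two theorems, $d\ge2$, the atoms are independent and uniform on $\mathbb S^{d-1}$, and $x\neq0$ is independent of them. This is one cluster in the noiseless version of the data model of [1].

**Theorem 1 (Every point is selected).** *There are numerical constants $C_0$ and $C_1\ge10$ with the following property. Let $n\le e^{d/C_0}$, and suppose that either*

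1. *$\nu=1$ and $n\ge d^{C_0\log d}$, or*
2. *$3/4\le\nu\le1-1/d$ and $n\ge d^{C_0}$.*

*Then, with probability at least $1-n^{-8}$, all $n$ entries of $b$ are nonzero after every iteration $s\ge n^{C_1}$.*

Thus every sparsity target up to $n$ is reached. We expect the first case to hold for polynomial $n$ as well, but we can prove only the following there.

**Theorem 2 (Polynomially many points).** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $\nu=1$ and $d^{C_\varepsilon}\le n\le e^{d/C_\varepsilon}$. With probability at least $1-e^{-d}$, for all $d\le s\le n^{1-\varepsilon}$, the first $s$ iterations select at least $s/2$ distinct atoms.*

Now consider $L$ subspaces $\mathcal S_\ell$ of dimension $d$, with orthonormal bases $U_\ell$ and $2\le L\le n$. Draw $n$ points independently and uniformly from the unit sphere of each. Define the maximal affinity and its truncation by

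$$
\alpha=\max_{\ell\ne\ell'}\|U_\ell^TU_{\ell'}\|_F/\sqrt d,\qquad \alpha_*=\max\{\alpha,\lambda^{1/4}\}.
$$

**Theorem 3 (The graph of SSC-MP).** *There are numerical constants $C_0,C_2,c_2$ such that the following hold for $d^{C_0\log d}\le n\le e^{d/C_0}$, each with probability at least $1-n^{-5}$.*

1. *If $n^{C_1}\le s_{\max}\le n^{c_2/\alpha_*^2}$, the representation of each point uses exactly the other points of its cluster. In particular, $G$ is a disjoint union of $L$ complete graphs.*
2. *If $\alpha\ge\lambda^{1/4}$ and $s_{\max}\ge n^{C_2/\alpha^2}$, then $G$ has a false connection.*

The range in the first part is nonempty whenever $\alpha$ is below a numerical constant. The subspaces may therefore intersect in a constant fraction of their dimensions. In this range a single run of MP returns an entire cluster, and no spectral clustering is needed.

For comparison, the noiseless case of [1, Thm. 2] assumes $\alpha\le1/(8\log(N^3s_{\max}))$, allows fewer than $d$ coefficients per point, and excludes only false connections. The second part shows that, without a sparsity cap, some dependence on $s_{\max}$ is necessary. The transition lies at $\alpha^2\log s_{\max}\asymp\log n$.

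All three theorems concern noiseless data and exact arithmetic. Our constants are large, so the results describe the algorithm and do not recommend parameter values.

## Appendix A. Proof of Theorem 1

The constant $C_0$ is chosen last, and $C,c$ do not depend on it. Thus $d$ is large, while $\lambda$ and $\log d/\log n$ are as small as needed.

A *word* is a sequence $w=(w_1,\dots,w_s)$ of letters from $[n]$, which we identify with atoms. Put

$$
P_w=(I-\nu a_{w_s}a_{w_s}^T)\cdots(I-\nu a_{w_1}a_{w_1}^T).
$$

The word selected by the algorithm is the *itinerary*. A letter is *single* in a word if it occurs exactly once. For $p\le l$, the number of words of length $l$ with at most $p$ distinct letters outside a given set $Z$ is at most

$$
n^p(|Z|+l)^l. \tag{1}
$$

By rotation and scale invariance, the law of the itinerary does not depend on that of $x$. We take $x$ uniform in the unit ball $\mathbb B$ of a fixed subspace $V_0$ of dimension $k=\lceil0.95d\rceil$.

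Let $\Delta=\lfloor c_0/\lambda\rfloor$, where $c_0\le1/2000$ is a small numerical constant. By Appendix D, there is a deterministic $\theta\ge\sqrt{1.99\lambda}$ such that, with probability at least $1-e^{-cd}$:

- **(D1)** For every unit vector $u$, at least one atom has $|\langle a_j,u\rangle|\ge\theta$, and at most $d^5$ atoms have $|\langle a_j,u\rangle|\ge\theta-d^{-2}$.
- **(D2)** $\|\sum_j\beta_ja_j\|\ge\|\beta\|/2$ whenever $\beta$ has at most $2\Delta$ nonzero entries.

We work on this event. With $\theta_s=\max_j|\langle a_j,q_s\rangle|/\|q_s\|$, we have

$$
\frac{\|q_{s+1}\|}{\|q_s\|}=\sqrt{1-\nu(2-\nu)\theta_s^2}\le\begin{cases}n^{-0.99/d},&\nu=1,\\ n^{-0.93/d},&\nu\ge3/4.\end{cases} \tag{2}
$$

The theorem follows from two lemmas, valid in both of its cases.

**Lemma 1.** *For $d\le T\le e^{cd}$, the itinerary $w$ of length $T$ satisfies $\det(P_w|V_0)\ge n^{-T/100}$ with probability at least $1-e^{-cd}$.*

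**Lemma 2.** *Let $z$ be uniform on the sphere of radius $\rho\le1$, independently of everything else. Suppose that $T=\lceil n^{C/\rho^2}\rceil\le e^{cd}$. With probability at least $1-n^{-10}$, some $s<T$ satisfies $|\langle z,q_s\rangle|>\max_j|\langle a_j,q_s\rangle|$.*

If $a_j$ is not selected in $T$ iterations, the run coincides with the run on the other $n-1$ atoms. The conclusion of Lemma 2 then fails for that run with $z=a_j$. A union bound over $j$ shows that all atoms are selected within $n^{C_1}$ iterations, with the stated probability. Selected atoms have nonzero coefficients almost surely (Appendix D). This proves Theorem 1.

### Proof of Lemma 2

If a word $w$ satisfies the bound of Lemma 1, the fraction of $\mathbb B$ on which $\|P_wx\|\le r$ is at most $r^kn^{T/100}$. By (2), each such word is the itinerary with probability at most $n^{-0.87T}$.

Next take $r=n^{-2T/d}$ and sum over the at most $n^T$ such words. Outside an event of probability $n^{-0.8T}$ we get $\|q_T\|\ge n^{-2T/d}$, and hence $\sum_{s<T}\theta_s^2\le5\lambda T$.

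For $0\le i<T-\Delta$, call the block of iterations $i+1,\dots,i+\Delta$ *calm* if $\theta_i^2$, $\theta_{i+\Delta}^2$, and $\Delta^{-1}\sum_{s=i}^{i+\Delta-1}\theta_s^2$ are all at most $1000\lambda$. Each condition fails for at most $T/200$ values of $i$. Some residue class of $i$ modulo $\Delta$ therefore gives disjoint calm blocks covering at least $0.98T$ iterations.

Scan these blocks in order. Keep a block if, for each previously kept block, it has at least $\Delta/10$ single letters absent from that block. A discarded block has at most $0.55\Delta$ distinct letters outside some earlier block. By (1), the number of itineraries for which fewer than $T/(100\Delta)$ blocks can be kept is at most

$$
\Delta\,3^{T/\Delta}\,n^{0.03T}\,(Tn^{0.55\Delta}d^\Delta)^{T/\Delta}\le n^{0.7T}.
$$

The factors count the residue class, the status of each block, the letters outside discarded blocks, and the discarded blocks. The inequality uses $3T\le n^{\Delta/20}$. These itineraries have total probability at most $n^{-0.17T}$. We may thus assume that at least $T/(100\Delta)\ge\sqrt T$ blocks are kept.

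To a kept block associate $y=(q_i-q_{i+\Delta})/\|q_i\|$, a combination of its letters. Calmness gives $\|q_s\|^2\ge\|q_i\|^2/2$ throughout the block. Each single letter therefore has a coefficient of magnitude at least $\sqrt\lambda/2$ in $y$. By (D2), the vectors $y$ of different kept blocks are at distance at least $\frac14\sqrt{\lambda\Delta/10}\ge c$.

These vectors have norm at most $2$ and are independent of $z$. Sudakov's inequality and concentration on the sphere give

$$
\max_y\langle z,y\rangle\ge c\rho\sqrt{(\log T)/d}>2\sqrt{1000\lambda}
$$

with probability at least $1-2T^{-c}$, provided the constant in $T$ is large. If the conclusion of the lemma failed, every $y$ would satisfy $|\langle z,y\rangle|\le\theta_i+\theta_{i+\Delta}\le2\sqrt{1000\lambda}$. The exceptional probabilities sum to at most $n^{-10}$. ∎

### Proof of Lemma 1

In the damped case, each step multiplies volumes in any subspace by at least $1-\nu\ge1/d$, which suffices. **For the rest of this appendix, $\nu=1$.** Set

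$$
t=\lfloor d/1000\rfloor,\qquad k'=\lceil0.93d\rceil,\qquad\gamma=10^{-4},\qquad\epsilon_j=d^{-8}n^{-8000/j}.
$$

For $S\subset[n]$, let $Q_S^\perp$ project onto the orthogonal complement of the atoms in $S$. Call a subspace $V$ *regular* if $\dim V=k$ and

$$
\sigma_j(Q_S^\perp|V)\ge\epsilon_j\qquad\text{for all }|S|\le t,\ j\le k.
$$

If $S$ contains the letters of $w$, then $Q_S^\perp P_w=Q_S^\perp$. Hence $\sigma_j(P_w|V)\ge\epsilon_j$ for regular $V$ and words of length at most $t$.

The product of the $j$ smallest singular values is the least factor by which $j$-dimensional volumes are multiplied, so it is supermultiplicative. Suppose that $w$ has length at most $ht$ and that the images of $V$ under all its proper prefixes, including the empty one, are regular. Then $\prod_{i\le j}\sigma_i(P_w|V)\ge(d^{-8j}n^{-8000(1+\log j)})^h$. For a numerical constant $j_0$, this gives

$$
\sigma_1(P_w|V)\ge\epsilon_1^h,\qquad\sigma_{j_0}(P_w|V)\ge n^{-h/5000},\qquad\det(P_w|V)\ge d^{-9dh}. \tag{3}
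$$

Let $V_s$ be the image of $V_0$ under the first $s$ selected projections. Call iteration $s+1$ *decisive* if all vectors of $V_s$ within distance $e^{-d^2}\|q_s\|$ of $q_s$ select the same atom. Let $\Omega_s$ be the event that $V_0,\dots,V_s$ are regular and iterations $1,\dots,s$ are decisive. By (3), it suffices to show that $\Omega_T$ is likely.

We need two more lemmas. The first says that few words are harmful, uniformly in the starting subspace.

**Lemma 3.** *With probability at least $1-e^{-d}$, the atoms have the following properties.*

*(a) $P_wV_0$ is regular for every word of length at most $20t$.*

*(b) For every $k$-dimensional $V$, at most $n^{16.6t}$ words of length $20t$ satisfy $\sigma_1(P_w|V)\ge\epsilon_1^{20}$ while $P_wV$ is not regular.*

*(c) For every $k'$-dimensional $V'$, at most $n^{16.6t}$ words of length $20t$ satisfy $\|Q_{V'}P_w^Tf\|<n^{-3000}\|P_w^Tf\|$ for some $f=a_i\pm a_j$, $i\ne j$.*

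The second says that the residual remains spread out given the itinerary. The *axes* of a convex set are the semi-axes of its John ellipsoid. Axes and volumes are taken in the affine hull of the set. Call a convex set *fat* if, for some $R$, it lies in the ball of radius $R$ about the origin and has $k'$ axes of length at least $n^{-\gamma}R$.

**Lemma 4.** *Fix atoms satisfying (D1). Let $s\le e^{cd}$ and $E\subset\Omega_s$. Suppose that, for every word $w$ of length $s$ and every fat $K\subset P_wV_0$, the residuals $q_s$ of the signals in $E$ with itinerary $w$ fill at most a fraction $p$ of $K$. Then $\mathrm P[E]\le e^d(p+d^{-d/2})$.*

Fix atoms satisfying (D1), the conclusions of Lemma 3, and the almost sure properties in Appendix D. We show that $\mathrm P[\Omega_s\setminus\Omega_{s+1}]\le e^{-2d}$. Summing over $s<T$ then proves Lemma 1.

*A packing bound.* Let $K$ be fat, and let $V'$ be spanned by its $k'$ longest axes. Let $V''\subset V'$ have dimension $j$. Suppose that no two points of $X\subset K$ differ by a vector of $V''$ of length at least $\eta$. Then

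$$
\operatorname{vol}X/\operatorname{vol}K\le(d+1)^d(\eta n^\gamma/R)^j. \tag{4}
$$

Indeed, translate $X$ by a maximal $\eta$-separated subset of the ball of radius $n^{-\gamma}R$ in $V''$. This gives at least $(n^{-\gamma}R/\eta)^j$ disjoint copies inside the $(d+1)$-fold dilate of the John ellipsoid.

For a word $w$ of length $20t$, let $V''$ consist of the vectors of $V'$ orthogonal to its letters. Its dimension is at least $0.91d$. A point $q\in K$ whose next selections are $w$ satisfies $\|Q_{V''}q\|\le\|P_wq\|\le n^{-19.8t/d}R$. By (4),

$$
\text{each word of length }20t\text{ is selected by at most a fraction }n^{-17.8t}\text{ of }K. \tag{5}
$$

*Loss of regularity.* By Lemma 3(a), this requires $s+1>20t$. On $\Omega_s$, the last $20t$ letters must then be exceptional for $V_{s+1-20t}$ in the sense of Lemma 3(b), by (3). By (5), Lemma 4 applies at time $s+1-20t$ with $p=n^{-1.2t}$.

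*Loss of decisiveness.* If iteration $s+1$ is not decisive, two correlations tie near $q_s$. Thus some $f=a_i\pm a_j$, $i\neq j$, satisfies

$$
|\langle f,q_s\rangle|\le e^{-d^2}\|q_s\|\,\|Q_{V_s}f\|.
$$

Let $s'=\max\{0,s-20t\}$, let $w$ be the word selected between times $s'$ and $s$, and put $\xi=P_w^Tf\ne0$. On $\Omega_s$, (3) gives

$$
|\langle\xi,q_{s'}\rangle|\le e^{-d^2}\epsilon_1^{-20}\|q_{s'}\|\,\|Q_{V_{s'}}\xi\|. \tag{6}
$$

There are at most $2n^{20t+2}\le e^{d^2/10}$ pairs $(w,f)$. If $s'=0$, each pair confines $x$ to a slab of half-width $e^{-d^2}\epsilon_1^{-20}$, since $Q_{V_0}\xi\ne0$. These slabs have total probability at most $e^{-d^2/2}$.

If $s'>0$, consider a fat set at time $s'$, with $V'$ as above. The exceptional words of Lemma 3(c) account for a fraction at most $n^{-1.2t}$. For each other pair, apply (4) to the points satisfying (6), with $V''=\operatorname{span}(Q_{V'}\xi)$ and $\eta=3n^{3000}\epsilon_1^{-20}e^{-d^2}R$. Summing over pairs shows that Lemma 4 applies with $p=n^{-1.2t}+e^{-d^2/2}$.

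Together these bounds give $\mathrm P[\Omega_s\setminus\Omega_{s+1}]\le e^{-2d}$. ∎

### Proof of Lemma 3

*Step 1: A Gaussian estimate.* Let $\Gamma$ be a standard Gaussian $p\times r$ matrix with $p\le d$ and $p-r\ge d/400$, and let $M$ be deterministic. We claim that, with probability at least $1-n^{-3d}$, for every $j\ge1$,

$$
\|(\Gamma+M)y\|\ge d^{-1}n^{-2000/j}\|y\|\quad\text{on a subspace of codimension less than }j. \tag{7}
$$

Otherwise the reverse inequality holds on a $j$-dimensional subspace. Normalize a basis of this subspace by its largest $j\times j$ minor. The new basis equals the identity on $j$ coordinates and has entries of magnitude at most one. The corresponding $j$ columns of $\Gamma+M$ are thus each within $n^{-2000/j}$ of the span of the other $r-j$ columns. Given those other columns, this has probability at most $n^{-2000(p-r)}\le n^{-5d}$. A union bound over sets of columns proves (7).

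Write the atoms as $g_i/\|g_i\|$ with $g_i$ standard Gaussian. All $\|g_i\|\le d^2$, except with probability $ne^{-cd^4}$. In terms of unit atoms, the constant in (7) thus becomes $\delta_j=d^{-3}n^{-2000/j}$.

*Step 2: Part (a).* For each set $S'$ of at most $21t$ letters, apply (7) to the projections of its atoms onto $V_0^\perp$. Suppose that $\sigma_j(Q_{S'}^\perp|V_0)<\epsilon_j$. Projecting onto the span of $S'$ gives a $j$-dimensional space of coefficient vectors with

$$
\Big\|Q_{V_0}^\perp\sum_{i\in S'}\beta_ia_i\Big\|\le2\sqrt d\,\epsilon_j\|\beta\|.
$$

This contradicts (7), since $2\sqrt d\,\epsilon_j<\delta_j$. Now let $S'$ consist of $S$ and the letters of $w$. The inequalities $\|Q_S^\perp P_wv\|\ge\|Q_{S'}^\perp v\|$ and $\|P_wv\|\le\|v\|$ give (a).

*Step 3: One subspace and one word.* Fix $V$, a word $w$ of length $20t$, and a set $|S|\le t$. Call $(w,S)$ a *witness* if $P_w$ is injective on $V$ and $\sigma_i(Q_S^\perp|P_wV)\le2\epsilon_i$ for some $i$.

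Suppose that $w$ has $12t$ designated single letters outside $S$. Call them and their positions *free*. We claim that, conditionally on all other atoms,

$$
\mathrm P[(w,S)\text{ is a witness}]\le n^{-d}. \tag{8}
$$

Let $W$ be the span of $S$ and the nonfree letters, so $\dim W\le9t$. Let $B:W\to W$ be the ordered product of the nonfree projections. Let $B_s$ be the product of those preceding the free position $s$. With probability at least $1-n^{-d}$, for all $j$, each of the following holds on a subspace of codimension less than $j$:

$$
\Big\|Q_{V+W}^\perp\sum_{s\text{ free}}\beta_sa_{w_s}\Big\|\ge\delta_j\|\beta\|,\qquad
\Big(\sum_{s\text{ free}}\langle a_{w_s},B_sy\rangle^2\Big)^{1/2}\ge\delta_j\|By\|\quad(y\in W). \tag{9}
$$

The first is a direct application of (7). For the second, note that $B_s^TB_s\succeq B^TB$. The Gaussian map $y\mapsto(\langle g_{w_s},B_sy\rangle)_s$ therefore has the law of $\Gamma B+H$, with $\Gamma$ standard Gaussian and $H$ independent of it. Let $\Pi$ project onto the complement of $H(\ker B)$. With $B^\dagger$ the pseudoinverse,

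$$
\Pi(\Gamma B+H)y=\Pi(\Gamma+HB^\dagger)By.
$$

Given $H$, this is a shifted Gaussian matrix acting on the range of $B$. It has at least $12t-\dim W\ge3t$ more rows than columns, so (7) applies.

For $v\in V$, let $v_s$ be its image after $s$ letters. Put $\beta_s=\langle a_{w_s},v_{s-1}\rangle$ at free positions, $y=Q_Wv$, and $\zeta=\|Q_W^\perp P_wv\|$. Both $\beta$ and $y$ are linear in $v$. Hence both inequalities in (9) hold for $v$ in a subspace of codimension at most $2j-2$.

For such $v$, we have $P_wv\in v-\sum\beta_sa_{w_s}+W$. The first inequality gives $\|\beta\|\le\zeta/\delta_j$, and we also get $\|v-y\|\le\zeta+\|\beta\|_1$. Nonfree steps are contractions, and a free step moves the vector by $|\beta_s|$. Consequently,

$$
\|v_{s-1}-B_sy\|,\ \|P_wv-By\|\le\zeta+2\|\beta\|_1\le\zeta':=3\sqrt d\,\zeta/\delta_j.
$$

It follows that $|\langle a_{w_s},B_sy\rangle|\le2\zeta'$ at each free position. The second inequality in (9) now yields

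$$
\|P_wv\|\le\zeta'+2\sqrt d\,\zeta'/\delta_j\le9d\,\delta_j^{-2}\|Q_S^\perp P_wv\|.
$$

If $P_w$ is injective on $V$, then $\sigma_i(Q_S^\perp|P_wV)\ge\delta_j^2/(9d)>2\epsilon_i$ for $i\in\{2j-1,2j\}$. This proves (8).

For part (c), call $(w,\{i,j\})$ a witness for $V'$ if the inequality in (c) holds with an extra factor $2$ on the right. Then (8) holds as well. To see this, write

$$
P_w^Tf=f-\sum_s\beta_sa_{w_s},\qquad\beta_s=\langle a_{w_s},\xi_s\rangle,
$$

where $\xi_s$ depends only on $f$ and the letters after position $s$, and $\|\xi_s\|\ge\|P_w^Tf\|$. Expose the free letters in reverse order. The probability that all of them have $|\beta_s|<n^{-500}\|\xi_s\|$ is at most $(\sqrt d\,n^{-500})^{12t}\le n^{-5d}$. Otherwise, (7) applied in $V'\cap W^\perp$ gives $\|Q_{V'}P_w^Tf\|\ge\delta_1n^{-500}\|P_w^Tf\|$, which excludes a witness.

*Step 4: All subspaces.* Take nets of orthonormal $k$-frames and $k'$-frames of precision $\epsilon_1^{22}$ in operator norm. They have at most $n^{Cd^2}$ elements. Every word counted in (b) or (c) gives a witness for the nearest net subspace. In (b) this uses $\sigma_1(P_w|V)\ge\epsilon_1^{20}$, which bounds the relative perturbation of each image vector by $\epsilon_1^2$.

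Fix a net subspace. Consider sequences of $r$ witnesses in which each word has at least $13t$ single letters absent from all earlier witnesses. At least $12t$ of these also lie outside its own set $S$. Successive conditioning and (8) bound the probability of any prescribed sequence by $n^{-dr}$. There are at most $n^{dr/2}$ sequences. For $r=\lceil Cd\rceil$ with $C$ large, no net subspace has such a sequence, except with probability $n^{-d}$.

Take a maximal sequence and let $Z$ be the set of its letters, including those of the sets $S$. Then $|Z|\le Cd^2$. Every witness word has fewer than $13t$ single letters outside $Z$, and hence at most $16.5t$ distinct letters outside $Z$. By (1), there are at most $n^{16.6t}$ such words. ∎

### Proof of Lemma 4

We cover the residuals at an earlier time by very small cubes. We then show that most of their axes grow, in a logarithmic number of stages.

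Put $D_l=2^l\gamma\log n$, and let $\Lambda\le C\log d$ be the least index with $D_\Lambda\ge3d^2$. Set $s_0=s$ and $s_l=\max\{0,s_{l-1}-\lceil2D_l/\lambda\rceil\}$. Stage $l$ runs from time $s_l$ to time $s_{l-1}$ and lasts at most $d^3$ iterations. Empty stages are skipped.

A *body* is a pair $(K,R)$, where $R$ is an integer power of $e$ and $K$ is a convex set of residuals of norm at most $R$ with a common itinerary. In each body we follow some of the residuals coming from $E$, all of norm at least $R/d$.

*Step 1: Initial bodies.* If $s_\Lambda=0$, start from $(\mathbb B,1)$ and discard the signals with $\|x\|<1/d$, which have probability $d^{-k}$.

Otherwise put $s_*=s_\Lambda$, and fix an itinerary of length $s_*$ that occurs in $E$. For $v\in V_{s_*}$, let $v_i\in V_i$ be its preimages. By (3), for each $h=1,2,4,\dots$,

$$
\|v_{\max\{0,s_*-ht\}}\|\le n^{h/5000}\|v\|
$$

on a subspace of codimension less than $j_0$. Intersect these subspaces, up to the first $h$ with $ht\ge s_*$. The intersection $U$ depends only on the itinerary, and $\dim U\ge k-j_0(1+\log_2s_*)\ge0.94d$.

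The norms $\|v_i\|$ are nonincreasing in $i$. If $ht/2<s_*-i\le ht$, then (2) gives $\|q_i\|\ge n^{h/5000}\|q_{s_*}\|$. Using $h=1$ for the most recent times, we obtain

$$
\|v_i\|/\|q_i\|\le n\|v\|/\|q_{s_*}\|\qquad(v\in U,\ 0\le i\le s_*). \tag{10}
$$

For each $R$, tile each translate of $U$ in $V_{s_*}$ by cubes of side $e^{-2d^2}R$. Keep a cube if it contains a residual from $E$ with this itinerary and norm in $(R/e^2,R/e]$. By (10) and decisiveness, every point of a kept cube is the residual of a signal in $(1+e^{-d^2})\mathbb B$ with the same itinerary. Its norm lies in $[R/e^3,R]$, so it belongs to at most four kept cubes.

The enlarged ball has at most twice the volume of $\mathbb B$. By Fubini's theorem, $\mathrm P[E]$ is thus at most $8$ times the supremum of the fraction of a kept cube that comes from $E$. All axes of such a cube are at least $e^{-D_\Lambda}R$.

*Step 2: One stage.* Let $(K,R)$ have axes $\rho_1\ge\rho_2\ge\cdots$ at the start of stage $l$, and let the stage last $\tau$ iterations. Label each followed point by its next $\tau$ selections $w$, the signs of the selected correlations, and the power $R'$ of $e$ for which its final norm lies in $(R'/e,R']$. By (3), at most $d^4$ values of $R'$ occur.

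Fix $R'$ and let $j=\#\{i:\rho_i\ge R'\}$. By John's theorem, $K$ is covered by $d^{6d}\prod_{i\le j}(\rho_i/R')$ boxes of diameter at most $d^{-3}R'$. Follow a labelled point, and apply the same projections to a fixed reference point of its box. After normalization, the two images stay within distance $d^{-2}$. By (D1), the box and the preceding letters leave at most $d^5$ choices for each next letter. The number of labels with this $R'$ is therefore at most

$$
N_*=d^{6d+6\tau}\prod_{i\le j}(\rho_i/R').
$$

For a label, let $K'$ be the set of all $q\in K$ with these signed selections and $\|P_wq\|\le R'$. This set is convex. Discard the label if $\operatorname{vol}K'<d^{-d}\operatorname{vol}K/N_*$. Over all $R'$, this discards at most a fraction $d^{4-d}$ of $K$. Each remaining label gives a new body $(P_wK',R')$, in which we follow the points carrying that label. Each point of $K$ lies in at most $d^4$ of the sets $K'$.

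By John's theorem, the axes of a remaining $K'$ satisfy $\rho_i'\le d\rho_i$ and $\prod_i\rho_i'\ge d^{-2d}N_*^{-1}\prod_i\rho_i$. Hence

$$
\prod_{i\le j}(\rho_i'/R')\ge d^{-9d-6\tau}.
$$

All singular values of $P_w$ are at most one. Applying $P_w$ therefore reduces this product by at most the determinant factor in (3). The axes $\rho_i''$ of the new body satisfy

$$
\prod_{i\le j}(\rho_i''/R')\ge d^{-C(\tau+d)},\qquad\rho_i''\le R'.
$$

Among the first $j$ of them, the number shorter than $e^{-D_{l-1}}R'$ is thus at most

$$
C(\tau+d)\frac{\log d}{D_{l-1}}\le Cd\,\frac{\log d}{\log n}. \tag{11}
$$

In a stage of full length, (2) gives $R'\le e^{-D_l}R$, so $j$ counts every axis of length at least $e^{-D_l}R$. A truncated stage starts from $(\mathbb B,1)$, and there $j=k$.

*Step 3: Conclusion.* By (11), the stages together lose at most $Cd(\log d)^2/\log n\le d/100$ axes. This is the only use of $n\ge d^{C_0\log d}$. All bodies at time $s$ are therefore fat. Injective linear maps preserve volume fractions, and each stage increases the overlap by a factor of at most $d^4$. Thus

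$$
\mathrm P[E]\le8d^{4\Lambda}(p+\Lambda d^{4-d})+d^{-k}\le e^d(p+d^{-d/2}).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Take $x$ uniform on the sphere, and set $\eta=\varepsilon/300$ and $l_0=\lfloor\eta d\rfloor$. By Appendix D, (D1) holds with $\theta^2\ge2(1-\eta)\lambda$, except with probability $e^{-cd^4}$. Each iteration then multiplies the residual norm by at most $n^{-(1-\eta)/d}$.

Divide time into windows of $l_0$ iterations. Call a window *stale* if more than $l_0/10$ of its iterations repeat an earlier selection. It suffices to show that no stale window ends by time $n^{1-\varepsilon}$. Suppose that the first stale window ends at a time $T\le n^{1-\varepsilon}$.

Assume first that two windows precede it. The two preceding windows contain at least $1.8l_0$ first selections, while the three windows together contain at most $1.2l_0$ repeats. Some iteration $s$, with $l=T-s\in[l_0,3l_0]$, therefore selects an atom $a_j$ that occurs nowhere else up to time $T$. Its coefficient has magnitude at least $\theta\|q_{s-1}\|$, so

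$$
\operatorname{dist}\big(a_j,\operatorname{span}(q_{s-1},a_{w_{s+1}},\dots,a_{w_T})\big)\le\sqrt d\,n^{-(1-\eta)l/d}.
$$

Fix $(j,s,T)$. The first $s-1$ iterations coincide with those of the run without $a_j$, which is independent of $a_j$. Given that run, there are at most $2^ln^{l-\varepsilon l_0/10}$ possibilities for $w_{s+1},\dots,w_T$, since each repeat has at most $n^{1-\varepsilon}$ choices. None of them contains $j$.

For each possibility, the span has codimension at least $(1-4\eta)d$. By (12) below, the displayed event has probability at most $d^dn^{-(1-5\eta)l}$.

If the stale window is the first or second, the same count applies with $s=0$ and $l=T$. In that case $x$ is within distance $n^{-(1-\eta)l/d}$ of the span of the selected atoms. Altogether, the probability is at most $2n^3(2d)^dn^{-\varepsilon l_0/20}\le e^{-2d}$ for large $C_\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

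As in [1], consider *reduced MP*, which represents a point of $\mathcal S_\ell$ using only its own cluster. Its residuals are independent of the other clusters. By rotation invariance, each $u_s=q_s/\|q_s\|$ is uniform on the unit sphere of $\mathcal S_\ell$. The full and reduced runs agree until the full run selects a point of another cluster.

*Part 1.* Let $y$ be a data point of $\mathcal S_{\ell'}$, $\ell'\ne\ell$. The function $\|U_{\ell'}^Tu_s\|$ is $1$-Lipschitz in $u_s$ and has mean at most $\alpha$. It exceeds $2\alpha_*$ with probability at most $2e^{-cd\alpha_*^2}$. Conditioning on $u_s$ and using $\alpha_*^4\ge\lambda$ gives

$$
\mathrm P[|\langle y,u_s\rangle|\ge\theta]\le2e^{-cd\alpha_*^2}+2e^{-cd\theta^2/\alpha_*^2}\le4n^{-2c_2/\alpha_*^2}
$$

for a numerical constant $c_2$. Sum over at most $n^4$ pairs of points and over $s<s_{\max}$. Since $c_2/\alpha_*^2\ge C_1\ge10$, the sum is at most $4n^{-6}$.

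Outside this event, and when (D1) holds for all reduced runs, every full run equals its reduced run. Theorem 1, applied to the at most $n^2$ reduced runs, completes the proof.

*Part 2.* Choose subspaces $\mathcal S_\ell,\mathcal S_{\ell'}$ of affinity $\alpha$, and a data point $y\in\mathcal S_{\ell'}$. Its projection $z$ onto $\mathcal S_\ell$ has $\mathbb E\|z\|^2=\alpha^2$. By concentration, $\|z\|\ge\alpha/2$ except with probability $2e^{-cd\alpha^2}\le n^{-10}$.

Condition on $z$ and consider the reduced run of one point of $\mathcal S_\ell$. Its law is rotation invariant, so Lemma 2 applies with $\rho=\|z\|$. The requirement $T\le e^{cd}$ holds because $(\log n)/\alpha^2\le d\sqrt\lambda$. Within $n^{C_2/\alpha^2}$ iterations, $y$ has a larger correlation with the residual than every atom of the reduced run.

The full run has therefore selected a point of another cluster by then. The first such point comes from a subspace not orthogonal to $\mathcal S_\ell$. By Appendix D, its final coefficient is almost surely nonzero. ∎

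## Appendix D. Supplementary notes

*Standard results.* Let $a$ be uniform on $\mathbb S^{d-1}$.

- **Concentration** [18]. A $1$-Lipschitz function $\varphi$ satisfies $\mathrm P[|\varphi(a)-\mathbb E\varphi(a)|>r]\le2e^{-cdr^2}$.
- **Sudakov's inequality** [18]. If $y_1,\dots,y_M$ have mutual distances at least $r$, then $\mathbb E\max_i\langle a,y_i\rangle\ge cr\sqrt{(\log M)/d}$. This is the Gaussian statement divided by the mean norm of a standard Gaussian vector.
- **Restricted isometry** [19, Thm. 5.65]. If $d\ge Cp\log(en/p)$, then with probability at least $1-2e^{-cd}$, all $p$-sparse $\beta$ satisfy $\|\sum_j\beta_ja_j\|\ge\|\beta\|/2$. This gives (D2).
- **John's theorem** [20]. A convex body of dimension at most $d$ lies in the $d$-fold dilate, about its center, of its inscribed ellipsoid of maximal volume.

For $\dim V=p\le d-2$, the density of $Q_Va$ is at most $(d/2\pi)^{p/2}$. Hence

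$$
\mathrm P[\|Q_Va\|\le r]\le(\sqrt d\,r)^p. \tag{12}
$$

*Proof of (D1).* Put $F(r)=\mathrm P[|\langle a,u\rangle|\ge r]$ and define $\theta$ by $F(\theta)=d^4/n$. Concentration gives $\theta^2\le C\lambda$. The density of $\langle a,u\rangle$ is a multiple, of order $\sqrt d$, of $(1-r^2)^{(d-3)/2}$. Integrating it over $[r,r+1/d]$ gives, for $r\le1/3$,

$$
F(r)\ge cd^{-1/2}(1-r^2)^{d/2},\qquad|F'(r)|\le CdF(r).
$$

The first bound yields $\theta^2\ge2(1-\eta)\lambda$ for any fixed $\eta>0$, once $\lambda$ and $\log d/\log n$ are small enough. The second shows that $F(\theta+d^{-2})$ and $F(\theta-2d^{-2})$ are within a factor $2$ of $d^4/n$. Apply Chernoff's bound at these two thresholds on a $d^{-2}$-net of the sphere, of size at most $(3d^2)^d$. This proves (D1) with failure probability $e^{-cd^4}$.

*Almost sure properties.* Almost surely, no two atoms are orthogonal and any three are linearly independent. For $\nu=1$, the kernel of a nonempty product of projections is then the line spanned by the first atom applied. Thus residuals almost surely never vanish, and $P_w^T(a_i\pm a_j)\ne0$ for $i\ne j$. By rotation invariance, the projection of this vector onto $V_0$ is almost surely nonzero too.

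Finally, fix a word containing the letter $j$, and perform the updates in the order it prescribes. The resulting coefficient $b_j$ is a polynomial in the data. Suppose that the subspaces containing $x$ and $a_j$ are not orthogonal. Choose $\langle x,a_j\rangle\ne0$, and choose every other point orthogonal to both. If $j$ occurs $r$ times, then $b_j=(1-(1-\nu)^r)\langle x,a_j\rangle\ne0$. The polynomial is therefore not identically zero on the connected product of spheres, so its zero set is null. There are only countably many words.

## References

[1] M. Tschannen and H. Bölcskei, "Noisy subspace clustering via matching pursuits," *IEEE Trans. Inf. Theory*, 2018. arXiv:1612.03450.

[2] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," *Ann. Statist.*, 2012.

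[4] E. L. Dyer, A. C. Sankaranarayanan, and R. G. Baraniuk, "Greedy feature selection for subspace clustering," *J. Mach. Learn. Res.*, 2013.

[5] C. You, D. P. Robinson, and R. Vidal, "Scalable sparse subspace clustering by orthogonal matching pursuit," *CVPR*, 2016.

[6] B. Nasihatkon and R. Hartley, "Graph connectivity in sparse subspace clustering," *CVPR*, 2011.

[7] Y. Wang, Y.-X. Wang, and A. Singh, "Graph connectivity in noisy sparse subspace clustering," *AISTATS*, 2016.

[8] R. Heckel and H. Bölcskei, "Robust subspace clustering via thresholding," *IEEE Trans. Inf. Theory*, 2015.

[9] D. Park, C. Caramanis, and S. Sanghavi, "Greedy subspace clustering," *NIPS*, 2014.

[10] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, 1993.

[11] J.-Y. Wu et al., "Provable noisy sparse subspace clustering using greedy neighbor selection: A coherence-based perspective," arXiv:2002.00401.

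[12] J.-Y. Wu et al., "Greedier is better: Selecting multiple neighbors per iteration for sparse subspace clustering," *Trans. Mach. Learn. Res.*, 2023.

[13] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constr. Approx.*, 1997.

[14] J. Haddock and D. Needell, "On Motzkin's method for inconsistent linear systems," arXiv:1802.03126.

[15] N. Chernov and R. Markarian, *Chaotic Billiards*, AMS, 2006.

[16] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, 2006.

[17] P. Bühlmann, "Boosting for high-dimensional linear models," *Ann. Statist.*, 2006.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[19] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge Univ. Press, 2012.

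[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.
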